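# Learning Large-Alphabet Circuits Beyond Bounded Shortcut Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact learning, from value injection queries, of an acyclic circuit of unknown topology with $n$ wires, fan-in at most $k$ and an alphabet of $s$ symbols. Angluin, Aspnes, Chen and Reyzin showed that time $(ns)^{O(k+b)}$ suffices when the shortcut width is $b$. We introduce splice width, a parameter that is at most $b+1$ and is also bounded in terms of treewidth and fan-in. We give a deterministic algorithm that learns circuits of splice width $t$ in time $(ns)^{O(k+t)}$. In particular, large-alphabet circuits of bounded fan-in and bounded treewidth are learnable in polynomial time, although their shortcut width can be linear in $n$. On circuits of shortcut width $b$, the same algorithm runs in time $n^{O(b+1)}s^{O(k+b)}$ and makes $2^{O(k)}n^{\min(k,b)+1}s^{k+1}\lceil\log_s n\rceil$ queries. For fixed $k\ge2$ and $s=n^{\Omega(1)}$, we prove that this number of queries is optimal up to a constant factor.

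## 1 Introduction

We study the value injection model of Angluin, Aspnes, Chen and Wu [4]. The learner may override any wires of a hidden circuit, and is told only the resulting value of the output wire. Its task is to build a circuit that gives the same answer to every such experiment.

For constant alphabet size and fan-in, the Circuit Builder algorithm of [4] learns circuits of logarithmic depth in polynomial time. At unrestricted depth the problem is NP-hard, even for Boolean circuits of fan-in 2 [4]. Angluin, Aspnes, Chen and Reyzin [3] handled large alphabets and arbitrary depth by restricting the topology. They learn transitively reduced circuits with $O(n^{2k+1}s^{2k+2})$ queries, and circuits of shortcut width $b$ with $O((n+k)n^{3k+b+1}s^{3k+3b+2})$ queries, in time polynomial in these bounds. They also give a reduction from clique, and propose shortcut width as the parameter governing large-alphabet learning. The model was later extended to probabilistic circuits [2], but we know of no published improvement of the theorems of [3].

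Shortcut width can be large in very simple circuits. Take a chain of gates $z_1,\dots,z_{2m}$, and let an input $x_i$ feed $z_i$ and $z_{2m+1-i}$ for each $i\le m$. This circuit has treewidth 2 and shortcut width $m$. Cutting the chain in the middle leaves two sides with $m$ inputs in common. Cutting it at two symmetric places leaves two sides with almost nothing in common.

In this paper we define splice width, which permits a path to be cut at several places, and show that bounded splice width and fan-in suffice for polynomial-time learning (Theorem 9). This strengthens the main theorem of [3] in three respects.

1. The class is larger. It contains the circuits of bounded shortcut width and those of bounded treewidth. The learner is given neither the graph nor a decomposition of it.
2. For shortcut width $b$ and fixed $k$, the number of queries falls to $O(n^{\min(k,b)+1}s^{k+1}\lceil\log_s n\rceil)$. For $k\ge2$ and $s\ge k+2$, Theorem 2 matches this except for the last factor, which is constant when $s=n^{\Omega(1)}$.
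3. For shortcut width $b$, the exponent of $n$ in the running time no longer depends on $k$. For example, Boolean circuits of bounded shortcut width with arbitrary gates of fan-in $O(\log n)$ are learnable in polynomial time.

The main obstacle is that behavior does not determine the graph [3, 4]. Even a correct hypothesis may contain false edges, so we cannot assume that it has small width. Our algorithm keeps the edges it has proved apart from the gates it has merely failed to refute. It searches for informative experiments using the former to describe pieces of an experiment and the latter to evaluate them.

Several ingredients come from earlier work. Eliminating candidate gates by witness experiments is the idea of Circuit Builder [4]. Minimal distinguishing experiments were shown to be paths in [3, 4], and our Lemma 4 adapts the proof of Lemma 3 of [3]. Finding inputs with universal sets and binary search is standard in learning juntas [5, 6]. Splice width is modelled on branchwidth [11], and our search uses the boundary tables familiar from constraint satisfaction [8]. We also use a piercing theorem for $d$-intervals that originates with Tardos [12] and Kaiser [9], in the form proved by Alon [1].

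## 2 Preliminaries

### 2.1 Circuits

Let $\Sigma=\{0,\dots,s-1\}$ with $s\ge2$. A **circuit** has a set $W$ of $n\ge2$ wires, including an output wire $o$. Each wire $v$ has at most $k$ **inputs**, where $1\le k<n$, and a gate function $g_v$ from their values to $\Sigma$. A gate without inputs is a constant. The **graph** $G$ has an edge $(u,v)$ when $u$ is an input of $v$, and is acyclic. Ancestors and descendants are always proper.

A wire with no path to $o$ cannot affect the output, so we replace its gate by a constant. Such wires are then isolated, and $o$ has no descendants.

A **shortcut wire** of $v$ is an ancestor of $v$ that is an input of a descendant of $v$. The **shortcut width** is the largest number of shortcut wires of any wire [3]. It is zero exactly for transitively reduced circuits. An input of $v$ is **shared** if it is also a shortcut wire of $v$. We write $c\le k$ for a bound on the number of shared inputs of each wire. We may always take $c=k$, and for shortcut width $b$ we may take $c=\min(k,b)$.

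The circuit has **treewidth** at most $h$ if there is a tree whose nodes carry bags of at most $h+1$ wires, such that the ends of each edge lie in a common bag and the bags containing any one wire form a nonempty subtree.

For $A\subseteq W$, let $N[A]$ consist of $A$ and all inputs of wires in $A$. A **route** is a directed path ending at $o$, which we identify with its set of wires. Let $P$ be a route with first wire $w$. A **cut** of $P$ specifies $w$ and a set $E$ of edges of $P$, and marks each of the $|E|+1$ segments left by deleting $E$ as inside or outside.

A route $Q$ **fits** the cut if it starts at $w$ and contains the edges $E$. By acyclicity it meets these edges in the same order as $P$. Its segments therefore have the same endpoints as those of $P$, and they inherit the marks. Write $Q^+$ for its inside wires and $Q^-$ for its outside wires. Fitting routes can be **spliced**: if $Q$ and $R$ fit, then $Q^+\cup R^-$ is a fitting route. The **order** of the cut is the larger of $|E|$ and

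$$\max_{Q\text{ fits}}\ \bigl|N[Q^+]\cap N[Q^-]\bigr|.$$

A **hierarchy** of $P$ is obtained by splitting $P$ into two nonempty sets, not necessarily contiguous, and recursively splitting these until single wires remain. Its **parts** are all the sets that occur, including $P$. The **splice width** of the circuit is the least $t$ such that every route $P$ has a hierarchy in which each part with at least two wires is the inside of a cut of $P$ of order at most $t$.

### 2.2 Experiments on circuits

An **experiment** is a map $e:W\to\Sigma\cup\{*\}$. A wire $v$ with $e(v)\in\Sigma$ is **fixed** and takes that value. The other wires are **free** and take the values computed by their gates. The resulting value of $o$ in a circuit $C$ is $C(e)$.

We write $e|_{v=\sigma}$ for $e$ with $v$ fixed to $\sigma$. An **assignment** maps a set of wires, its domain, to $\Sigma$. A gate applied to an assignment $x\in\Sigma^W$ reads its inputs from $x$.

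### 2.3 The learning problem

The learner receives $W$, $o$, $\Sigma$ and the bounds $k,c,t$. A **value injection query** on $e$ returns $C^*(e)$, where $C^*$ is the target circuit. The learner must output an acyclic circuit $C$ that is **behaviorally equivalent** to $C^*$, meaning that $C(e)=C^*(e)$ for all $e$. From now on $G$, $N$ and $g_v$ refer to the target.

### 2.4 Universal sets

A set $T_j\subseteq\Sigma^W$ is **$j$-universal** if every assignment to at most $j$ wires extends to a member of $T_j$. For $T_0$ we take any single assignment. The size bound below is known (see [7]). We include a standard hashing construction in order to control the running time.

**Lemma 1.** *For $1\le j\le n$, a $j$-universal set of size $2^{O(j)}s^j\lceil\log_s n\rceil$ can be constructed deterministically in time $s^{O(j)}n^{O(1)}$.*

*Proof.* Suppose first that $s<9j^4$. Naor, Schulman and Srinivasan [10] construct, in time $2^{O(j)}n^{O(1)}$, a family of $2^{O(j)}\log n$ maps $W\to\{1,\dots,j\}$ such that each set of $j$ wires is mapped injectively by one of them. Compose these with all $s^j$ maps $\{1,\dots,j\}\to\Sigma$. The size is as claimed because $\log s=O(j)$.

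Otherwise choose a prime $q$ with $s\le q\le2s$, and put $d=2\lceil\log_s n\rceil$ and $L=j^2d$. The expected number of sets of $d$ positions on which a random word in $\mathbb F_q^L$ agrees with a given word is

$$\binom Ld q^{-d}\le(3j^2/q)^d\le q^{-d/2}\le 1/n.$$

By the method of conditional expectations, we can give words to the wires one at a time so that any two agree in fewer than $d$ positions. Any $j$ words then have distinct letters at some position, since $\binom j2(d-1)<L$. For each position and each polynomial of degree less than $j$, form the assignment that evaluates the polynomial at each wire's letter and reduces the result modulo $s$. By interpolation, these $Lq^j$ assignments are $j$-universal. □

## 3 Learning Large-Alphabet Circuits with Few Queries

In this section we first prove a lower bound on the number of queries. We then reduce learning to a search problem that uses no queries. Section 4 solves the search problem efficiently.

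### 3.1 A lower bound for restricted topology

**The construction.** Let $k\ge2$, $0\le c\le k$, $s\ge k+2$ and $n\ge7k$, and put $m=\lfloor(n-k)/6\rfloor$. The base circuit has wires $x_i,q_i,z_i$ for $1\le i\le m$ and $y_1,\dots,y_{k-c}$, all with the constant gate 0. Its other gates are as follows.

- For each $j\le m$, the wire $p_j$ is 0 if $q_j=0$. Otherwise it is 2 if $z_j=q_j$ and 1 if $z_j\ne q_j$.
- The wires $p_j$ are the leaves of a binary tree of merge gates. A merge gate outputs the sum of its two inputs if at least one is 0, and outputs 0 otherwise.
- The wire $d_0$ is $c+1$ if the root of this tree is 2, and is 0 otherwise. For $1\le i\le m$, the wire $d_i$ is $d_{i-1}$ if $x_i=0$, and is $\max(d_{i-1}-1,0)$ otherwise.

The output is $d_m$. There are $6m+k-c$ wires, and we add isolated wires to reach $n$.

A **variant** is specified by an index $j$, a vector $\alpha\in\Sigma^m$ with exactly $c$ nonzero entries, a vector $\beta\in\Sigma^{k-c}$ and a symbol $\tau\ne0$. It changes only the gate of $z_j$. The new gate reads all the $y_i$ and those $x_i$ with $\alpha_i\ne0$. It outputs $\tau$ if they agree with $\beta$ and $\alpha$, and 0 otherwise.

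A shortcut wire must feed two different gates, so all these circuits have shortcut width at most $c$. Deleting $z_j$ leaves a forest, so they have treewidth at most 2.

**Theorem 2.** *With these parameters, any algorithm that learns circuits of fan-in at most $k$, shortcut width at most $c$ and treewidth at most 2 with probability at least $2/3$ makes at least*

$$\tfrac13\,m\binom mc(s-1)^{c+1}s^{k-c}$$

*queries in the worst case. For fixed $k$ this is $\Omega(n^{c+1}s^{k+1})$.*

*Proof.* Fixing $x=\alpha$, $y=\beta$ and $q_j=\tau$ gives output 1 in the variant and 0 in the base circuit. So no variant is equivalent to the base circuit.

Suppose that $e$ separates a variant from the base circuit. We show that $e$ determines the variant. Every wire on the unique route from $z_j$ must be free and must differ in the two circuits. Hence $z_j=\tau$ in the variant, $y=\beta$ and $q_j=\tau$, and $p_j$ is 1 in the base circuit and 2 in the variant.

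At each merge gate on the route the other input must be 0. Thus $j$ is found by following nonzero inputs from the root in the base circuit. Finally, the difference reaches $d_m$ only if at most $c$ of the $x_i$ are nonzero, which forces $x=\alpha$. The values of $x,y,q$ depend only on $e$, so the variant is determined.

With the same random choices, the runs of the learner on the base circuit and on a variant coincide unless it asks a separating query. No output is correct for both. So for each variant, the run on the base circuit asks a separating query with probability at least $1/3$. Summing over the variants gives the bound. □

### 3.2 Rules and conflicts

This section makes no assumption about width. A **rule** for a wire $v$ is a triple $(v,a,\sigma)$, where $\sigma\in\Sigma$ and $a$ is an assignment whose domain omits $v$. We call this domain the domain of the rule. The rule **fails** on $e$ if $e$ extends $a$, leaves $v$ free, and satisfies $C^*(e)\ne C^*(e|_{v=\sigma})$.

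A **state** of the learner consists of a directed graph $H$ on $W$ and a set of **live** rules. Let $I(v)$ be the set of in-neighbors of $v$ in $H$. We define $H$-routes, $H$-descendants and $N_H[A]$ using $H$ in place of $G$. A **candidate gate** for $v$ with domain $U$ is a function $\gamma:\Sigma^U\to\Sigma$ such that $(v,a,\gamma(a))$ is live for every $a\in\Sigma^U$.

For the analysis, let $U^*(v)$ be the union of $I(v)$ and the shared inputs of $v$. The **reference rules** for $v$ are

$$\bigl(v,\ x|_{U^*(v)},\ g_v(x)\bigr),\qquad x\in\Sigma^W.$$

Since $U^*(v)$ may omit inputs of $v$, several reference rules may have the same assignment.

A state is **sound** if $H$ is a subgraph of $G$, every reference rule is live, and no live rule for a wire has an $H$-descendant of that wire in its domain. In a sound state each $v$ has a candidate gate with domain $U^*(v)$, and this domain consists of true inputs of $v$. A state is **closed** if, whenever $(u,v)$ is not an edge of $H$, some candidate gate for $v$ has a domain that omits $u$.

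Fix a sound and closed state. Its **level** $\ell$ is the least number of free wires in an experiment on which a live rule fails, or $\infty$ if no live rule ever fails. The learner does not need to know $\ell$.

Suppose the free wires of $e$ form an $H$-route $P$ from $w$. A **trace of $e$ from $\sigma$** is an assignment $x\in\Sigma^W$ that agrees with $e$ off $P$, has $x(w)=\sigma$, and satisfies $x(v)=\gamma_v(x)$ for some candidate gate $\gamma_v$ at each $v\in P\setminus\{w\}$. A candidate gate for $v$ reads neither $v$ nor a later wire of $P$. Hence every choice of candidate gates determines a trace, computed along $P$.

**Lemma 3.** *Let the free wires of $e$ form an $H$-route $P$ from $w$ with $|P|\le\ell$.*

*(a) Every trace $x$ of $e$ from $\sigma$ satisfies $x(o)=C^*(e|_{w=\sigma})$.*

*(b) The value $C^*(e|_{w=\sigma})$ does not depend on the values fixed outside $N_H[P]$.*

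*Proof.* Start with $e|_{w=\sigma}$ and fix the remaining wires of $P$, in order, to their values in $x$. Each step applies a live rule to an experiment with fewer than $\ell$ free wires, and so preserves the output. At the end the output is $x(o)$. This proves (a).

Let $u\notin N_H[P]$. By closure we can form a trace using only candidate gates that omit $u$. Changing the value of $u$ in both $e$ and this trace gives a trace of the changed experiment with the same value at $o$. Now (b) follows from (a), one wire at a time. □

Fix a topological order of $G$ for the analysis. An experiment $e$ **distinguishes** $\sigma$ from $\tau$ for a free wire $w$ if $C^*(e|_{w=\sigma})\ne C^*(e|_{w=\tau})$. It does so **minimally** if no experiment obtained by fixing one or more further wires, other than $w$, also does so.

**Lemma 4.** *Suppose that $e$ has at most $\ell$ free wires, that $w$ is the first of them, and that $e$ minimally distinguishes $\sigma$ from $\tau$ for $w$. Then its free wires form an $H$-route from $w$.*

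*Proof.* We use induction on the number of free wires. The output wire must be free, so if $w$ is the only free wire then $w=o$.

Otherwise let $v$ be the second free wire, with values $\sigma'$ and $\tau'$ in $e|_{w=\sigma}$ and $e|_{w=\tau}$. Let $e'$ be obtained from $e$ by fixing zero or more wires after $v$. This does not change these two values. By minimality, $e'|_{v=\tau'}$ does not distinguish $\sigma$ from $\tau$. Therefore

$$C^*(e'|_{w=\sigma})=C^*(e'|_{w=\sigma,v=\sigma'}),\qquad C^*(e'|_{w=\tau})=C^*(e'|_{w=\sigma,v=\tau'}).$$

It follows that $e|_{w=\sigma}$ minimally distinguishes $\sigma'$ from $\tau'$ for $v$. By induction its free wires form an $H$-route from $v$.

Suppose that $(w,v)$ is not in $H$. By closure, $v$ has a candidate gate that omits $w$. By soundness this gate omits all the other free wires as well. Its value $\rho$ on $e$ thus gives a live rule that applies to both $e|_{w=\sigma}$ and $e|_{w=\tau}$. These experiments have fewer than $\ell$ free wires, so $e|_{v=\rho}$ still distinguishes $\sigma$ from $\tau$. This contradicts minimality. □

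A **conflict** consists of two live rules $(w,a_1,\sigma_1)$ and $(w,a_2,\sigma_2)$ and an experiment $e$ such that $e$ extends $a_1$ and $a_2$, the free wires of $e$ form an $H$-route from $w$, and $e$ distinguishes $\sigma_1$ from $\sigma_2$ for $w$. Its **length** is the number of free wires. At least one of the two rules fails on $e$, so every conflict has length at least $\ell$.

**Lemma 5.** *If $\ell$ is finite, there is a conflict of length $\ell$.*

*Proof.* Let a live rule $(w,a,\sigma)$ fail on an experiment $e$ with $\ell$ free wires. Let $v$ be the first free wire and $\tau$ its value. All inputs of $v$ are fixed in $e$. If $v\ne w$, the rule does not fail on $e|_{v=\tau}$, and so

$$C^*(e)=C^*(e|_{v=\tau})=C^*(e|_{v=\tau,w=\sigma})=C^*(e|_{w=\sigma}),$$

a contradiction. Hence $v=w$, and $e$ distinguishes $\sigma$ from $\tau$. It does so minimally, since otherwise the rule would fail with fewer free wires. By Lemma 4 the free wires form an $H$-route. The reference rule $(w,e|_{U^*(w)},\tau)$ completes the conflict. □

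### 3.3 The Conflicts Algorithm

The algorithm uses a procedure Find-Conflict with the following specification. In a sound and closed state of level $\ell$, it returns a conflict of length $\ell$ if $\ell$ is finite, and "none" otherwise. It makes no queries.

**Theorem 6.** *Given Find-Conflict, the Conflicts Algorithm outputs a circuit of fan-in at most $k$ that is behaviorally equivalent to $C^*$. It uses $2^{O(k)}n^{c+1}s^{k+1}\lceil\log_s n\rceil$ queries, at most $(k+1)n^{c+1}s^{k+1}+1$ calls to Find-Conflict, and $n^{O(c+1)}s^{O(k)}$ additional time.*

To **reset** $v$ is to make live exactly those rules for $v$ whose domain $U$ satisfies

$$I(v)\subseteq U,\qquad |U\setminus I(v)|\le c,\qquad |U|\le k.$$

There are at most $n^c$ such domains. The state in which $H$ has no edges and every wire has just been reset is sound.

**Add-Edge.** To add $(u,v)$, insert it in $H$, reset $v$, and discard every rule whose domain contains an $H$-descendant of its wire. If $(u,v)$ is an edge of $G$, this preserves soundness. Indeed, only the reference rules for $v$ can change, the reset makes them live, and no reference domain contains a descendant of its wire.

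**Close.** While some pair $(u,v)$ outside $H$ has $u$ in the domain of every candidate gate for $v$, add that edge. Such a $u$ lies in $U^*(v)$, so the edge is in $G$. The procedure therefore ends in a sound and closed state.

**Resolve.** Given a conflict with experiment $e$ and route $P$, query $e$ and $e|_{w=\sigma_1}$. The answers identify a rule of the conflict that fails on $e$: the first if they differ, and the second otherwise. Call this rule $(w,a,\sigma)$ **selected**, and let $U$ be its domain.

For each $z\in T_{k-|U|}$, query the experiment $e_z$ that equals $e$ on $N_H[P]\cup U$ and equals $z$ elsewhere. There are two cases.

1. Some answer $C^*(e_z)$ differs from $C^*(e)$. Consider the sequence that changes $e$ into $e_z$ one wire at a time. By binary search, find two consecutive experiments with different outputs. If they differ at $u$, add the edge $(u,w)$.
2. Every answer equals $C^*(e)$. Discard the selected rule.

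**Algorithm 1** Conflicts Algorithm

```
Let H have no edges, and reset every wire.
loop
    Close the state.
    Call Find-Conflict.
    if it returns "none" then
        Output the result of Construct-Circuit and halt.
    Resolve the conflict.
```

**Lemma 7.** *Applied to a conflict of length $\ell$ in a sound and closed state, Resolve preserves soundness. Any edge it adds is new.*

*Proof.* In the first case $u\notin N_H[P]$, so the edge is new. All inputs of $w$ are fixed in the two experiments, because the other free wires are descendants of $w$. If $u$ were not an input of $w$, then $w$ would take the same value in both, and their outputs would agree by Lemma 3(b). So $(u,w)$ is in $G$.

It remains to show that a reference rule is never discarded. Suppose the selected rule is $(w,x|_U,g_w(x))$ with $U=U^*(w)$. At most $k-|U|$ inputs of $w$ lie outside $U$. They are not on $P$ and not in $I(w)$. They are not shared, so they are not inputs of later wires of $P$. Thus they lie outside $N_H[P]$.

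By universality, some $e_z$ agrees with $x$ on all inputs of $w$. In this experiment $w$ takes the value $\sigma=g_w(x)$. By Lemma 3(b),

$$C^*(e_z)=C^*(e_z|_{w=\sigma})=C^*(e|_{w=\sigma})\ne C^*(e).$$

Hence the first case applies. □

**Construct-Circuit.** Repeatedly choose an unplaced wire that has a candidate gate reading only placed wires. Give it that gate and place it next. The procedure never gets stuck, since the first unplaced wire $v$ in the topological order of $G$ has a candidate gate with domain $U^*(v)$. The result is an acyclic circuit $C$ of fan-in at most $k$.

**Lemma 8.** *If $\ell=\infty$, then $C$ is behaviorally equivalent to $C^*$.*

*Proof.* Given an experiment, fix its free wires in the order of placement, each to its value in $C$. Each step preserves the output of $C$. It also preserves the output of $C^*$, because it applies a live rule. When all wires are fixed, the two outputs agree. □

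We now count queries. Each wire is reset at most $k+1$ times. After a reset, each of its rules is selected at most once before the next reset, since selection either discards the rule or resets the wire. This bounds the number of calls to Resolve by $(k+1)n^{c+1}s^{k+1}$.

A domain $U$ carries $s^{|U|+1}$ rules. Apart from binary searches, Lemma 1 shows that selecting all of them costs

$$s^{|U|+1}\bigl(2+|T_{k-|U|}|\bigr)\le 2^{O(k)}s^{k+1}\lceil\log_s n\rceil$$

queries. We multiply this by $n$ wires, $k+1$ resets and $n^c$ domains. There are at most $kn$ binary searches, each using $\lceil\log_2 n\rceil$ queries, which is within the same bound. All remaining work is polynomial in $n$, the number of rules and the cost of constructing the universal sets. Theorem 6 follows.

## 4 Circuits with Bounded Splice Width

In this section we implement Find-Conflict and obtain our main result.

**Theorem 9.** *The Conflicts Algorithm deterministically learns every circuit with $n$ wires, alphabet size $s$, fan-in at most $k$, at most $c$ shared inputs per wire, and splice width at most $t$. It uses*

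$$2^{O(k)}\,n^{c+1}s^{k+1}\lceil\log_s n\rceil$$

*value injection queries and time $n^{O(c+t+1)}s^{O(k+t)}$. In particular, taking $c=k$ gives time $(ns)^{O(k+t)}$.*

Together with Lemma 11 below, this gives the following.

**Corollary 10.** *Let the fan-in be at most $k$.*

*(a) Circuits of shortcut width at most $b$ are learnable with $2^{O(k)}n^{\min(k,b)+1}s^{k+1}\lceil\log_s n\rceil$ queries in time $n^{O(b+1)}s^{O(k+b)}$.*

*(b) Circuits of treewidth at most $h$ are learnable in time $(ns)^{O(k(h+1))}$.*

### 4.1 Shortcut width and treewidth

**Lemma 11.** *A circuit of fan-in at most $k$, shortcut width $b$ and treewidth $h$ has splice width at most $\min\{b+1,(k+1)(h+1)\}$.*

*Proof.* Let $P$ be a route. The whole of $P$ is the inside of a cut of order 0. For the first bound, form a hierarchy by repeatedly splitting off the first wire. The suffix after a wire $v$ is cut off by one edge. On any fitting route $Q$, each wire of $N[Q^-]$ is $v$ or an ancestor of $v$. If such a wire also lies in $N[Q^+]$, it is an input of a descendant of $v$. So the order is at most $b+1$.

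For the second bound, take a tree of bags witnessing treewidth $h$ and replace each bag $Y$ by $N[Y]$. The bags containing a wire $u$ still form a subtree, because the old subtree of $u$ meets that of every wire it feeds. The bags now have size at most $(k+1)(h+1)$, and each $N[\{v\}]$ lies in a bag. By duplicating nodes, make the tree rooted and binary, with a separate leaf for each $v$ whose bag contains $N[\{v\}]$.

For a node with bag $X$, let $S$ be the set of wires whose leaves lie in its subtree. Then $N[S]\cap N[W\setminus S]\subseteq X$. As the node varies, the distinct nonempty sets $P\cap S$ form a hierarchy of $P$. We show that $P\cap S$ is the inside of a cut of order at most $|X|$.

For each $u\in X\setminus\{o\}$ reachable from the first wire of $P$, let $u'$ be the last wire of $P$ from which $u$ is reachable, allowing $u'=u$. Put the edge of $P$ leaving $u'$ in $E$. Suppose a fitting route $Q$ contains such a wire $u$. Then $u$ cannot precede $u'$ on $Q$, by acyclicity, and cannot follow it, by the choice of $u'$. So $u=u'$, and $Q$ leaves $u$ by an edge of $E$.

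If an edge $(u,v)$ of $Q$ has exactly one end in $S$, then $u\in N[S]\cap N[W\setminus S]\subseteq X$, so this edge is in $E$. Each segment of $Q$ therefore lies entirely in $S$ or entirely outside it, as determined by its endpoints. Marking the segments accordingly gives $Q^+=Q\cap S$ and $N[Q^+]\cap N[Q^-]\subseteq X$ for every fitting $Q$. □

### 4.2 Sealing a cut

The wires common to the two sides of a cut may vary from one fitting route to another. We show that after a few more edges are prescribed, one small set contains them all. A set $X$ **seals** a cut if

$$N[Q^+]\cap N[R^-]\subseteq X\quad\text{for all fitting routes }Q,R.$$

By splicing, it suffices to check this for $Q=R$.

A **$d$-interval** is a union of $d$ closed intervals of the real line, which may be single points. We use the following theorem of Alon [1]: if a finite family of $d$-intervals has no $t+1$ pairwise disjoint members, then some set of at most $2d^2t$ points meets every member.

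**Lemma 12.** *If $A$ is the inside of a cut of $P$ of order at most $t$, then $A$ is the inside of a cut of $P$ that has at most $19t$ edges and is sealed by a set of at most $18t$ wires.*

*Proof.* Write $P=v_0,\dots,v_r$, and let $Q$ fit the given cut. Every wire of $Q\setminus P$ is interior to a unique **detour**, that is, a subpath of $Q$ from some $v_i$ to some $v_j$ whose interior is nonempty and avoids $P$. By acyclicity $i<j$, and $Q$ uses no edge of $P$ between $v_i$ and $v_j$. This stretch of $P$ thus lies in one segment, and the detour lies in the corresponding segment of $Q$.

A **witness** is a tuple $(Q,v,v',u)$ such that $Q$ fits, $v\in Q^+$, $v'\in Q^-$ and $u\in N[\{v\}]\cap N[\{v'\}]$. Choose distinct numbers $\varepsilon_u\in(0,1/2)$ for $u\in W$. The 3-interval of a witness consists of the point $\varepsilon_u-1$ and, for each of $v$ and $v'$,

- the point $i+\varepsilon_u$, if that wire is $v_i$;
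- the interval $[i+\frac12,\,j-\frac12]$, if that wire is interior to a detour from $v_i$ to $v_j$.

The pieces for $v$ and $v'$ are disjoint, because they come from different segments.

Suppose $t+1$ witnesses had pairwise disjoint 3-intervals. Their wires $u$ would be distinct. No two of their detours would bypass the same edge of $P$, and none would bypass a wire of $P$ serving as $v$ or $v'$ in one of these witnesses. We could then reroute $P$ along all their detours at once. The result would be a fitting route $R$ with $|N[R^+]\cap N[R^-]|\ge t+1$, which is impossible.

Hence at most $18t$ points meet all the 3-intervals. For each such point $\xi$, let $i=\lfloor\xi\rfloor$. Add the edge $(v_i,v_{i+1})$ to the cut if it exists, and put $u$ in $X$ if $\xi-i=\varepsilon_u$. The new segments inherit their marks.

A route $Q$ that fits the new cut also fits the old one, with the same inside. None of the chosen points lies in the interval of a detour of $Q$, since that detour would bypass a prescribed edge. So the 3-interval of each witness $(Q,v,v',u)$ is met at a point with fractional part $\varepsilon_u$, and $u\in X$. Thus $X$ seals the new cut. □

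### 4.3 Finding a conflict

**Overview.** Fix a sound and closed state of level $\ell$. We try every pair of live rules $(w,a_1,\sigma_1)$, $(w,a_2,\sigma_2)$ whose assignments agree wherever both are defined. Let $a=a_1\cup a_2$. For this pair we assemble experiments from pieces, retaining the lightest piece for each boundary condition. We show that all the pieces of the lightest conflict are retained.

**Fragments.** A **fragment** is a partial map $p$ from $W\setminus\operatorname{dom}a$ to $\{1,\dots,s-1,*\}$, viewed as a set of pairs. Its **stars** are the wires it maps to $*$. The experiment $e[p]$ agrees with $p$ and $a$ on their domains and fixes all other wires to 0. We call $p$ a **solution** if $e[p]$ forms a conflict with the two rules.

Number the possible wire–symbol pairs $1,\dots,M$, where $M\le ns$. Give pair $i$ the weight $2^i$, plus $2^{M+1}$ if its symbol is $*$. The weight of a fragment is the sum of the weights of its pairs. Distinct fragments have distinct weights, and a fragment with fewer stars is always lighter.

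**Keys.** A **key** is a tuple $(\kappa,X,\lambda_1,\lambda_2,\mu)$ in which

- $\kappa$ is a cut, with at most $19t$ edges, of some $H$-route from $w$;
- $X$ is a set of at most $18t+1$ wires containing $o$;
- $\lambda_1,\lambda_2\in\Sigma^X$, and $\mu$ is a fragment with domain contained in $X$.

We do not require that $X$ seal $\kappa$, since that condition refers to the unknown graph $G$. Define

$$O=\bigcup_Q N_H[Q^-]\setminus X,$$

where $Q$ ranges over the $H$-routes that fit $\kappa$. For each $v\ne w$, fix a candidate gate $\gamma_v$ whose domain avoids $O$, if one exists. This choice depends only on $\kappa$ and $X$.

A fragment $p$ with star set $A$ **matches** the key if the following conditions hold.

- **(M1)** $A$ is the inside of an $H$-route that fits $\kappa$, $\operatorname{dom}p\subseteq N_H[A]$, and $p|_X=\mu$.
- **(M2)** For $i=1,2$ there is an assignment $y_i\in\Sigma^W$ that equals $\lambda_i$ on $X$ and $e[p]$ outside $X\cup A$, with the following properties. For each $v\in A\setminus\{w\}$, the gate $\gamma_v$ exists and $y_i(v)=\gamma_v(y_i)$. If $w\in A$, then $y_i(w)=\sigma_i$.

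The segments of a fitting route can be chosen independently between their endpoints. So reachability in $H$ suffices to recognize keys, compute $O$ and test (M1). To test (M2), compute the values on $A$ in route order and compare them with $\lambda_i$ on $A\cap X$.

**Find-Conflict.** Let $\mathcal F_1$ consist of all fragments with exactly one star $v$ and with domain contained in $N_H[\{v\}]$. For $j=1,\dots,n-1$, consider the fragments that are unions of two members of $\mathcal F_j$. For each key, take the lightest of these that matches it, if there is one. Add the fragments so taken to $\mathcal F_j$ to obtain $\mathcal F_{j+1}$.

For each $p\in\mathcal F_n$ whose stars form an $H$-route from $w$, compute a trace of $e[p]$ from $\sigma_1$ and one from $\sigma_2$, using any candidate gates. **Accept** $p$ if these traces differ at $o$. After trying all pairs of rules, choose an accepted fragment with the fewest stars, and return its experiment and its two rules. If nothing is accepted, return "none."

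**Correctness.** Consider a pair of rules that has a solution with $\ell$ stars. Let $p^*$ be its lightest solution, with route $P$. No conflict is shorter than $\ell$, so $|P|=\ell$. By Lemma 3(b), deleting pairs outside $N_H[P]$ leaves a solution. Hence $\operatorname{dom}p^*\subseteq N_H[P]$.

For $A\subseteq P$, let $p^*_A$ be the restriction of $p^*$ to $A\cup(N_H[A]\setminus P)$. Its star set is $A$, and

$$p^*_{\{v\}}\in\mathcal F_1,\qquad p^*_{A\cup A'}=p^*_A\cup p^*_{A'},\qquad p^*_P=p^*. \tag{1}$$

**Lemma 13.** *If $A$ is the inside of a cut of $P$ of order at most $t$, then there is a key for which $p^*_A$ is the lightest of all matching fragments.*

*Proof.* Take the cut $\kappa$ and sealing set $X$ given by Lemma 12, and add $o$ to $X$. Put $B=P\setminus A$ and $p^\circ=p^*\setminus p^*_A$. Since $P$ is a fitting $H$-route,

$$B\subseteq\operatorname{dom}p^\circ\subseteq N_H[B]\subseteq X\cup O. \tag{2}$$

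Because $X$ seals $\kappa$ and $H\subseteq G$, the set $N[A]$ avoids $O$. Each $v\in A$ has a candidate gate with domain $U^*(v)\subseteq N[A]$. So $\gamma_v$ exists for every $v\in A\setminus\{w\}$, although it may read wires that are not inputs of $v$.

Let $x_i$ be a trace of $e[p^*]$ from $\sigma_i$ that uses $\gamma_v$ at each $v\in A\setminus\{w\}$, and a candidate gate with domain $U^*(v)$ at each $v\in B\setminus\{w\}$. Complete the key by setting $\lambda_i=x_i|_X$ and $\mu=p^*_A|_X$. Lemma 3(a) gives $\lambda_1(o)\ne\lambda_2(o)$.

The fragment $p^*_A$ satisfies (M1). For (M2), take the assignment that equals $x_i$ on $X\cup A$ and $e[p^*_A]$ elsewhere. It differs from $x_i$ only on $\operatorname{dom}p^\circ\setminus X$. By (2) these wires lie in $O$, so no $\gamma_v$ reads them. Thus $p^*_A$ matches the key.

Now suppose that a lighter fragment $p$ matches it, with star set $A'$ and assignments $y_1,y_2$. By splicing, $P'=A'\cup B$ is an $H$-route from $w$. By sealing,

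$$\bigl(N[A]\cup N[A']\bigr)\cap N[B]\subseteq X. \tag{3}$$

The domains of $p$ and $p^\circ$ can therefore meet only in $X$. On $X$ the fragment $p$ equals $p^*_A$, so these domains are disjoint. It follows that $p'=p\cup p^\circ$ is a fragment lighter than $p^*$, with star set $P'$. In particular $|P'|\le\ell$.

Let $x'_i$ equal $y_i$ on $A'$, $x_i$ on $B$, and $e[p']$ off $P'$. We verify three facts.

1. *On $X$ we have $x'_i=\lambda_i$.* This is immediate on $X\cap P'$. The fragments $p'$ and $p^*$ agree on $X$. So any other $u\in X$ is fixed to the same value by $e[p']$ and $e[p^*]$, and that value is $x_i(u)$.

2. *Outside $O$ we have $x'_i=y_i$.* We already know this on $X\cup A'$. By (2), any other $u\notin O$ lies outside $\operatorname{dom}p^\circ$, and hence off $P'$. So $x'_i(u)=e[p](u)=y_i(u)$.

3. *On $N[B]$ we have $x'_i=x_i$.* We already know this on $X\cup B$. By (3), any other $u\in N[B]$ lies on neither route and in neither $\operatorname{dom}p$ nor $\operatorname{dom}p^*_A$. So $e[p']$ and $e[p^*]$ fix it to the same value.

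By the second fact, $x'_i$ satisfies the gates $\gamma_v$ on $A'\setminus\{w\}$. By the third, it satisfies the gates used by $x_i$ on $B\setminus\{w\}$, since their domains lie in $N[B]$. Also $x'_i(w)=\sigma_i$. Thus $x'_i$ is a trace of $e[p']$ from $\sigma_i$.

By the first fact the two traces differ at $o$. Lemma 3(a) now shows that $p'$ is a solution, contrary to the choice of $p^*$. □

**Lemma 14.** *If the target has splice width at most $t$, then Find-Conflict meets its specification.*

*Proof.* By Lemma 3(a), a member of $\mathcal F_n$ with at most $\ell$ stars is accepted exactly when it is a solution. If $\ell=\infty$ there are no conflicts, so the procedure returns "none."

If $\ell$ is finite, Lemma 5 gives a pair of rules with a solution having $\ell$ stars. Define $p^*$ and $P$ as above, and take a hierarchy of $P$ from the definition of splice width. We claim that $p^*_A\in\mathcal F_{|A|}$ for every part $A$. For single wires this is (1). For a larger part, induction and (1) show that $p^*_A$ is a union of two members of $\mathcal F_{|A|-1}$. By Lemma 13 it is the lightest match for some key, so it is retained.

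Hence $p^*\in\mathcal F_n$, and it is accepted. The fragment finally chosen has at most $\ell$ stars, so it is a solution. It gives a conflict of length exactly $\ell$. □

**Running time.** There are $n^{O(c+1)}s^{O(k)}$ pairs of live rules. For each pair there are $(ns)^{O(t+1)}$ keys, and $|\mathcal F_1|\le ns^k$. Each of the $n-1$ rounds adds at most one fragment per key. Forming a union, comparing weights and testing a match take time $n^{O(1)}s^{O(k)}$, and the gates $\gamma_v$ are found by scanning the live rules. One call to Find-Conflict therefore takes time $n^{O(c+t+1)}s^{O(k+t)}$. Combining this with Lemma 14 and Theorem 6 proves Theorem 9.

## 5 Discussion

We have extended polynomial-time learning of large-alphabet circuits from bounded shortcut width to bounded splice width, a class that includes bounded treewidth. For fixed $k\ge2$ and $s=n^{\Omega(1)}$, we have also shown that the query complexity at shortcut width $b$ is $\Theta(n^{\min(k,b)+1}s^{k+1})$. The width cannot be removed from the exponent of the running time unless $\mathrm{FPT}=W[1]$, because the clique reduction of [3] uses circuits whose number of wires depends only on the size of the clique.

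The algorithms of [3] have one advantage that ours lacks. On a circuit of depth $d$ their queries fix only $O(kd)$ wires, whereas ours fix all the wires off a route. Some such cost is unavoidable at our query bound. If the output is the conjunction of $k$ unknown wires with constant gate 0, then a query that fixes $f$ wires separates at most $\binom fk$ of the $\binom{n-1}{k}$ possibilities from the constant circuit. It would be useful to know the full tradeoff between these two resources.

We do not claim that splice width characterizes the efficiently learnable topologies. Two further questions remain open. Does polynomial-time learning hold when we assume only that, for each route, the edges entering its wires form a graph of bounded treewidth? And for fixed $k$ and $s$, can circuits of shortcut width $b$ be learned in time $f(b)\,n^{O(1)}$ for some function $f$?

## References

[1] N. Alon. Piercing $d$-intervals. *Discrete Comput. Geom.*, 19(3):333–334, 1998.

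[2] D. Angluin, J. Aspnes, J. Chen, D. Eisenstat, and L. Reyzin. Learning acyclic probabilistic circuits using test paths. *J. Mach. Learn. Res.*, 10:1881–1911, 2009.

[3] D. Angluin, J. Aspnes, J. Chen, and L. Reyzin. Learning large-alphabet and analog circuits with value injection queries. *Machine Learning*, 72(1–2):113–138, 2008.

[4] D. Angluin, J. Aspnes, J. Chen, and Y. Wu. Learning a circuit by injecting values. In *Proc. 38th ACM Symposium on Theory of Computing*, pages 584–593, 2006.

[5] N. H. Bshouty and A. Costa. Exact learning of juntas from membership queries. arXiv:1706.06934, 2017.

[6] P. Damaschke. Adaptive versus nonadaptive attribute-efficient learning. *Machine Learning*, 41(2):197–215, 2000.

[7] S. Das and T. Mészáros. A semi-random construction of small covering arrays. arXiv:1703.05252, 2017.

[8] R. Dechter and J. Pearl. Tree clustering for constraint networks. *Artificial Intelligence*, 38(3):353–366, 1989.

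[9] T. Kaiser. Transversals of $d$-intervals. *Discrete Comput. Geom.*, 18(2):195–203, 1997.

[10] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proc. 36th IEEE Symposium on Foundations of Computer Science*, pages 182–191, 1995.

[11] N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *J. Combin. Theory Ser. B*, 52(2):153–190, 1991.

[12] G. Tardos. Transversals of 2-intervals, a topological approach. *Combinatorica*, 15(1):123–134, 1995.
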